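\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\te}{\tilde{\varepsilon}}
\newcommand{\vp}{\varphi}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Asymptotics and Sharp Moment Conditions for Autoregressions with Coefficients in an Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained and penalized least squares for an infinite order autoregression with $\sum_k k^{2\lambda}\vp_k^2<\infty$, $\lambda>1/2$, when the number of fitted lags is unrestricted. Under a finite variance, the constrained estimator converges at the minimax rate $n^{-\lambda/(2\lambda+1)}$, and we find the exact limit of its loss. We also give necessary and sufficient conditions for consistency of both estimators in the norm of the ellipsoid. We then find the exact worst case rate exponents when the innovations have only $p\in(1,2)$ moments. The minimax rate is guaranteed if and only if $p\ge\max\{4/3,(4\lambda+2)/(4\lambda^2+1)\}$ for the constrained estimator, and if and only if $p\ge\max\{4/3,1/\lambda\}$ for the penalized one. This sharpens the main theorem of Sancetta (2017), which requires four moments.

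\textbf{Key Words:} autoregression, exchangeability, infinite variance, minimax rate, reproducing kernel Hilbert space, ridge regression.
\end{abstract}

\section{Introduction}

An infinite order autoregression is usually estimated by fitting $K$ lags to $n$ observations, with $K$ small relative to $n$. Shibata (1980) found the exact asymptotic loss of least squares for Gaussian data and $K=o(n^{1/2})$. Jirak and K\"ostenberger (2024) extend this to weakly dependent processes with more than eight moments. Liu et al.\ (2026) bound the estimation error by $(K/n)^{1/2}$ plus the truncation error, for martingale difference innovations with $2+\delta$ conditional moments and $K^2\ln K=o(n)$. Work on infinite variance, such as Hannan and Kanter (1977) and Cavaliere et al.\ (2016), assumes tails of stable type.

Sancetta (2017) showed that the restriction on $K$ can be dropped when the coefficients $\vp$ lie in an ellipsoid, which is a ball in a reproducing kernel Hilbert space (RKHS). He assumes independent innovations with four moments. His Theorem 1 gives the Euclidean rate $n^{-(2\lambda-\epsilon)/(2(2\lambda-\epsilon+1))}+K^{-\lambda}$, $\epsilon>0$, for least squares constrained to the ellipsoid. It gives consistency in the RKHS norm for the ridge estimator when the penalty satisfies $\tau\to0$ and $\tau n^{1/2}\to\infty$. It also bounds the approximation and estimation errors in that norm, and shows that consistency in the two norms differs.

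We improve this theorem in two steps. First, assuming only a finite variance, we replace each of its five points by an exact limit, a two sided bound, or a necessary and sufficient condition. Second, we drop the variance and determine how many moments the estimators really need, with no assumption on the shape of the tails. The answer is always less than two, and it can differ between the two estimators.

For independent data, rates for ridge regression in norms up to the RKHS norm are in Fischer and Steinwart (2020). Han and Wellner (2019) show how heavy tails can slow down least squares. In the sequence model, Wei et al.\ (2020) and Shang (2026) find the order of the risk of least squares over an ellipsoid. Like Shang, we replace the Lagrange multiplier by a nonrandom one. The difficulty specific to an autoregression is that a large innovation is also a large regressor, at every lag. We handle this by conditioning on the unordered innovations, a device that goes back to Wald and Wolfowitz (1943).

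Section \ref{s:method} defines the estimators and states the results. Section \ref{s:example} evaluates them in some special cases, and Section \ref{s:remarks} discusses lower bounds and the use of an intercept. Section \ref{s:proofs} contains the proofs, which do not rely on any result of Sancetta (2017).

\section{Estimation Method}\label{s:method}

The model is
\begin{equation}\label{model}
Y_t=X_t(\vp)+\ep_t,\qquad X_t(a):=\sum_{k\ge1}a_kY_{t-k}.
\end{equation}
We write $\lesssim$ for inequality up to a constant that may depend on the model, but not on $n$, $K$ or the penalty, and $\asymp$ when this holds in both directions. Fix positive weights $\lambda_k\asymp k^\lambda$ and let $\Lambda$ be the diagonal operator with entries $\lambda_k$. With $|\cdot|_q$ the $\ell_q$ norm, put
\[
|b|_\cE=|\Lambda b|_2,\qquad \cE=\{b:|b|_\cE<\infty\},\qquad \cE(B)=\{b:|b|_\cE\le B\}.
\]
The inner product of $\cE$ is $\ip{\cdot}{\cdot}_\cE$. The subsets of vectors with $b_k=0$ for $k>K$ are $\cE_K$ and $\cE_K(B)$. As $s$ runs through $[0,1]$, $|\Lambda^sb|_2$ moves from the Euclidean norm to the RKHS norm.

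\begin{condition}\label{cond}
$\lambda>1/2$, $\vp\in\cE$, and $\phi(z):=1-\sum_k\vp_kz^k\neq0$ for $|z|\le1$. The innovations $\ep_t$ are independent, identically distributed (i.i.d.) and nondegenerate, with mean zero. The process is the causal solution $Y_t=\sum_{j\ge0}\psi_j\ep_{t-j}$ of (\ref{model}), where $\sum_j\psi_jz^j=1/\phi(z)$.
\end{condition}

The series for $Y_t$ converges because of the following standard fact.

\begin{lemma}\label{l:psi}
Under Condition \ref{cond}, $\sum_j(1+j)^{2\lambda}\psi_j^2<\infty$. In particular $|\psi|_1<\infty$.
\end{lemma}

The function $f(\omega)=|\phi(e^{\ii\omega})|^{-2}$ is bounded and bounded away from zero. It is proportional to the spectral density when the variance is finite.

\subsection{Estimation and Consistency}

We observe $Y_{1-K},\dots,Y_n$, where $K=K_n\to\infty$ is any nonrandom sequence. Let $L_n(b)=n^{-1}\sum_{t=1}^n(Y_t-X_t(b))^2$. The constrained and penalized estimators are
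\[
b_n=\arg\min_{b\in\cE_K(B)}L_n(b),\qquad
b_{n,\tau}=\arg\min_{b\in\cE_K}\{L_n(b)+\tau|b|_\cE^2\},\quad\tau\ge0.
\]
If there are several minimizers, we take the one of least RKHS norm. Then $b_n=b_{n,\tau_{B,n}}$, where $\tau_{B,n}=\min\{\tau\ge0:|b_{n,\tau}|_\cE\le B\}$. Define
\[
\alpha_0=\frac{\lambda}{2\lambda+1},\qquad m_n=n^{1/(2\lambda+1)},\qquad m(\tau)=\min\{K,\tau^{-1/(2\lambda)}\}.
\]
The last quantity is the effective number of lags under the penalty $\tau$.

When the variance is finite we take it to be one. For a variance $\sigma^2$, divide the data by $\sigma$ and all penalties by $\sigma^2$. Let $\vp_{K,\tau}$ minimize $\E L_n(b)+\tau|b|_\cE^2$ over $\cE_K$, and let $\Gamma_K$ be the $K\times K$ autocovariance matrix. With $\Lambda$ restricted to $\mathbb R^K$, put
\[
A_\tau=\Gamma_K+\tau\Lambda^2,\qquad V_s(\tau)=\frac1n\mathrm{Trace}\big(\Lambda^{2s}A_\tau^{-1}\Gamma_KA_\tau^{-1}\big).
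\]
For $\kappa\in(0,\infty]$ and $c\ge0$, put
\[
I_s(c)=\frac1{2\pi}\int_0^\kappa\int_{-\pi}^{\pi}\frac{x^{2\lambda s}f(\omega)}{(f(\omega)+cx^{2\lambda})^2}\,d\omega\,dx .
\]

\begin{theorem}\label{t:one}
Suppose that Condition \ref{cond} holds and $\E\ep_t^2=1$. Let $s\in[0,1]$ and $\Delta=B^2-|\vp|_\cE^2$. All limits are in probability.
\begin{enumerate}
\item (Constrained Estimator) If $\Delta\ge0$, then $|b_n-\vp|_2=O_p(n^{-\alpha_0}+K^{-\lambda})$. Suppose also that $\Delta>0$, $\lambda_k/k^\lambda\to1$ and $K/m_n\to\kappa\in(0,\infty]$. With $c_*=\min\{c\ge0:I_1(c)\le\Delta\}$,
\[
n^{2\alpha_0}\tau_{B,n}\to c_*,\qquad n^{2\alpha_0(1-s)}|\Lambda^s(b_n-\vp)|_2^2\to I_s(c_*)\in(0,\infty).
\]
\item (Penalized Estimator) Let $\vp\ne0$, and let $\tau=\tau_n\ge0$ depend on the data in any way. Then $|b_{n,\tau}-\vp|_\cE\to0$ if and only if $\tau\to0$ and $m(\tau)/m_n\to0$. These conditions are also sufficient when $\vp=0$.
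\item (Approximation Error) For $\tau\in[0,1]$ and $m=m(\tau)$,
\[
|\Lambda^s(\vp_{K,\tau}-\vp)|_2^2\lesssim\sum_{k>m}\lambda_k^{2s}\vp_k^2+\tau^2m^{2\lambda s}\sum_{k\le m}\lambda_k^4\vp_k^2 .
\]
In particular, $|\vp_{K,0}-\vp|_\cE^2\asymp\sum_{k>K}\lambda_k^2\vp_k^2$.
\item (Estimation Error) Let $\tau\to0$ be nonrandom, with $m=m(\tau)=o(n^{1/2})$. Then $V_s(\tau)\asymp m^{2\lambda s+1}/n$ and
\[
\frac{|\Lambda^s(b_{n,\tau}-\vp)|_2^2}{|\Lambda^s(\vp_{K,\tau}-\vp)|_2^2+V_s(\tau)}\to1 .
\]
If also $\tau=O(K^{-2\lambda})$, then $|b_{n,\tau}-\vp_{K,0}|_\cE=O_p(n^{-1/2}K^{\lambda+1/2}+\tau K^{2\lambda})$.
\item (Constrained Estimator in the RKHS Norm) If $\Delta\ge0$, then
\[
|b_n-\vp|_\cE^2-\min\Big\{\Delta,\ \frac{1+|\vp|_2^2}{n}\sum_{k\le K}\lambda_k^2\Big\}\to0 .
\]
\end{enumerate}
\end{theorem}

The points are numbered as in Theorem 1 of Sancetta (2017). Point 1 removes the $\epsilon$ from his rate and identifies the constant. It also shows that the multiplier, which he bounds by $O_p(n^{-1/2})$, has the smaller order $n^{-2\alpha_0}$.

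When $K\gtrsim m_n$, the conditions in Point 2 read $\tau\to0$ and $\tau n^{2\alpha_0}\to\infty$. Since $2\alpha_0>1/2$, this range is strictly wider than the one previously known, and it cannot be widened further.

Point 3 is an inequality of the type in Baxter (1962). It also corrects the bound $O((\ln K)^{-1-\epsilon})$ that is stated for every $\vp\in\cE$ in Sancetta (2017). If $\vp_k=\delta/(j\lambda_k)$ at $k=2^j$, $j\geq 1$, and $\vp_k=0$ elsewhere, with $\delta$ small, the error has order $(\ln K)^{-1/2}$.

Point 4 gives the loss up to a factor $1+o_p(1)$. Its last bound recovers Sancetta's $O_p(n^{-1/4}K^\lambda)$ at his choice $\tau\asymp n^{-1/4}K^{-\lambda}$, and is of smaller order for penalties of smaller order.

By Point 5, $b_n$ is consistent in the RKHS norm if and only if $|\vp|_\cE=B$ or $K=o(m_n)$.

We now allow an infinite variance. The penalty then has to be scaled, and we use $\hg=n^{-1}\sum_{t=1}^nY_{t-1}^2$. For $p\in(1,2)$, define
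\[
\alpha_1=\alpha_0\min\Big\{1,\ 4-\frac4p\Big\},\qquad \alpha_2=\frac12\Big(\lambda+\frac12-\frac1p\Big).
\]

\begin{theorem}\label{t:two}
In Points 1--3, let $1<p<2$ and $p\ge1/\lambda$. Call a model admissible if it satisfies Condition \ref{cond}, $\vp\in\cE(B)$ and $\E|\ep_t|^p<\infty$.
\begin{enumerate}
\item (Rates) For every admissible model and every $K\to\infty$, with $\tau=\hg n^{-2\alpha_1}$,
\[
|b_{n,\tau}-\vp|_2=O_p(n^{-\alpha_1}+K^{-\lambda}),\qquad |b_n-\vp|_2=O_p(n^{-\alpha_1}+n^{-\alpha_2}+K^{-\lambda}).
\]
The term $n^{-\alpha_2}$ can be omitted if $K\le n/\ln n$.
\item (Sharpness of $\alpha_1$) For each $\alpha>\alpha_1$ there are an admissible model and a sequence $K$ such that $|b_{n,\tau}-\vp|_2$ is not $O_p(n^{-\alpha}+K^{-\lambda})$ for any random sequence $\tau\ge0$. This includes $b_n$.
\item (Sharpness of $\alpha_2$) If $\alpha_2<\alpha_1$, then for each $\alpha>\alpha_2$ there is an admissible model such that, with $K=2n$, $|b_n-\vp|_2$ is not $O_p(n^{-\alpha}+K^{-\lambda})$.
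\item (Inconsistency) If Condition \ref{cond} holds and $\E|\ep_t|^{1/\lambda}=\infty$, there is a sequence $K\to\infty$ such that $\sup_{\tau\ge0}|b_{n,\tau}|_\cE\to0$ in probability. Both estimators are then inconsistent unless $\vp=0$.
\end{enumerate}
\end{theorem}

The two exponents have different origins. A skewed law may owe its zero mean to values too rare to appear in the sample. The observed innovations then have a nonzero mean, which the regression mistakes for serial correlation. This gives $\alpha_1$. On the other hand, one very large value before time $1$ supplies almost a dummy variable for every observation. The constrained estimator spends its budget on these dummies, which forces the multiplier up. This gives $\alpha_2$. The laws in Points 2 and 3 have irregular tails, so there is no conflict with the fast rates known for tails of stable type.

\begin{corollary}\label{c:one}
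\begin{enumerate}
\item Let $1<p<2$. The bound $|b_n-\vp|_2=O_p(n^{-\alpha_0}+K^{-\lambda})$ holds for all admissible models and all $K\to\infty$ if and only if
\[
p\ge\max\Big\{\frac43,\ \frac{4\lambda+2}{4\lambda^2+1}\Big\}.
\]
The same is true of $b_{n,\tau}$, for a suitable choice of $\tau$, if and only if $p\ge\max\{4/3,1/\lambda\}$.
\item In Theorem \ref{t:one}, suppose that $|\vp_k|\lesssim k^{-\nu}$ with $\nu>\lambda+1/2$. If $K\asymp n^{1/(2\nu)}$ and $\tau=O(K^{1/2-\lambda-\nu})$, then $|b_{n,\tau}-\vp|_\cE=O_p(n^{-(2\nu-2\lambda-1)/(4\nu)})$.
\end{enumerate}
\end{corollary}

In Sancetta's Corollary 1, the denominator $4\nu$ is replaced by the larger number $4(2\nu-1)$.

\subsubsection{Application to Forecasting}

Sancetta (2017) deduces uniform consistency of forecasts from consistency in the RKHS norm, which $b_n$ may lack. The conclusion holds for $b_n$ nonetheless. Suppose that the innovations are bounded and $\vp\in\cE(B)$, and let $M=\min\{K,m_n\}$. Apply the Cauchy--Schwarz inequality separately to the lags below and above $M$. By Theorem \ref{t:one},
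\[
\sup_t|X_t(b_n)-X_t(\vp)|\lesssim|b_n-\vp|_1\lesssim M^{1/2}|b_n-\vp|_2+M^{1/2-\lambda}=O_p(M^{1/2-\lambda}).
\]

\section{Numerical Example}\label{s:example}

Take $\lambda_k=k$ and $K/n^{1/3}\to\infty$. Then $I_0(c)=\frac18c^{-1/2}\int_{-\pi}^\pi f^{-1/2}$ and $I_1(c)=\frac18c^{-3/2}\int_{-\pi}^\pi f^{1/2}$. For white noise with unit variance, Theorem \ref{t:one} gives
\[
n^{2/3}\tau_{B,n}\to\Big(\frac{\pi}{4B^2}\Big)^{2/3},\qquad n^{2/3}|b_n|_2^2\to\Big(\frac{\pi B}{4}\Big)^{2/3}.
\]
The limits are the same for $K=n^{0.4}$ and $K=n^2$. This supports the robustness to lag choice that Sancetta (2017) observed in simulations.

The moments required by Corollary \ref{c:one} are as follows.
\begin{center}
\begin{tabular}{lccc}
 & $\lambda=3/5$ & $\lambda=3/4$ & $\lambda\ge1$\\ \hline
Constrained & $110/61$ & $20/13$ & $4/3$\\
Penalized & $5/3$ & $4/3$ & $4/3$
\end{tabular}
\end{center}
For $\lambda=3/4$ and $p=4/3$, the worst case exponent is $3/10$ for the penalized estimator and $1/4$ for the constrained one.

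\section{Further Remarks}\label{s:remarks}

The word minimax refers to a standard lower bound, which we recall. Take standard normal innovations, $N=n+K$, $\nu\ge\lambda+1/2$ and $M=\lceil N^{1/(2\nu)}\rceil$. Consider the vectors supported on $(M,2M]$ with entries $0$ or $\delta M^{-\nu}$. For small $\delta$ they lie in $\cE(B)$ and satisfy $|\vp_k|\le k^{-\nu}$ and $|\vp|_1\le1/2$. The covariance matrices of the data have eigenvalues in a fixed compact subset of $(0,\infty)$. The Kullback--Leibler divergence between two such models is therefore at most a multiple of the squared Frobenius distance of these matrices, which is $\lesssim N|\vp-\vp'|_2^2\le\delta^2M$. The Varshamov--Gilbert bound supplies $2^{M/8}$ of the vectors at mutual Hamming distance at least $M/8$. Fano's inequality (Tsybakov, 2009, Chapter 2) then gives the lower rate $M^{\lambda s+1/2-\nu}$ in the norm $|\Lambda^s\cdot|_2$. When $K=O(n)$, this matches $n^{-\alpha_0}$ (take $s=0$, $\nu=\lambda+1/2$) and Point 2 of Corollary \ref{c:one} (take $s=1$).

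The explanation given for $\alpha_1$ suggests fitting an intercept, even though the true mean is zero. Doing so removes the threshold $4/3$.

\begin{proposition}\label{p:int}
Include an unrestricted intercept in both estimators, and let $\hg$ be the sample variance of $Y_0,\dots,Y_{n-1}$. Then Point 1 of Theorem \ref{t:two} holds with $\alpha_0$ in place of $\alpha_1$.
\end{proposition}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma \ref{l:psi}]
For sequences indexed by $j\ge0$, let $\|a\|^2=\sum_j(1+j)^{2\lambda}a_j^2$. Since $(1+j+k)^\lambda\lesssim(1+j)^\lambda+(1+k)^\lambda$ and $\lambda>1/2$, Young's inequality gives
\begin{equation}\label{young}
\|a*b\|\lesssim\|a\|\,|b|_1+|a|_1\|b\|\lesssim\|a\|\,\|b\| .
\end{equation}
Hence, under an equivalent norm, these sequences form a commutative Banach algebra of power series. Polynomials are dense and $z$ has spectral radius one, so every character is evaluation at a point of the closed unit disc. By Gelfand's theorem, $\phi$ is invertible in the algebra.
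\end{proof}

We fix some notation. Let $e_k$ be the $k$th unit vector, and let $P_x$ set to zero all entries with index above $x$. For $m\ge1$, let $W$ be diagonal with entries $w_k=(1+m^{-2\lambda}\lambda_k^2)^{-1/2}$, and put
\[
|a|_{(m)}^2=|W^{-1}a|_2^2=|a|_2^2+m^{-2\lambda}|a|_\cE^2 .
\]
Uniformly in $m\ge1$,
\begin{equation}\label{weights}
\sum_kw_k^2\lesssim m,\quad |a|_1\lesssim\sqrt m\,|a|_{(m)},\quad \sum_kka_k^2\lesssim m|a|_{(m)}^2,\quad |\Lambda^sa|_2\le m^{\lambda s}|a|_{(m)}.
\end{equation}
For $a\in\cE$, $u=\psi*a$ and any integer $H\ge1$,
\begin{equation}\label{conv}
|u|_2\asymp|a|_2,\qquad |u|_{(m)}\lesssim|a|_{(m)},\qquad |u-P_{2H}u|_\cE\lesssim|a|_1+|a-P_Ha|_\cE .
\end{equation}
The first relation is Parseval's identity. The second follows from (\ref{young}), (\ref{weights}) and $\sqrt m\le m^\lambda$. For the third, apply (\ref{young}) to $a-P_Ha$. For $P_Ha$, use Young's inequality and the fact that $j\le2(j-k)$ when $k\le H$ and $j>2H$.

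Let $\ip xy_n=n^{-1}\sum_{t=1}^nx_ty_t$, with norm $\|\cdot\|_n$, and define
\[
U_t(u)=\sum_{j\ge1}u_j\ep_{t-j},\qquad C_{jl}=\frac1n\sum_{t=1}^n\ep_{t-j}\ep_{t-l},\qquad Z_k=\ip{\ep}{X(e_k)}_n .
\]
If $\E|\ep_t|^{1/\lambda}<\infty$, then $\sum_j\E\min\{1,j^{-2\lambda}\ep_{t-j}^2\}<\infty$, so $\sum_jj^{-2\lambda}\ep_{t-j}^2<\infty$ almost surely. On that event $X(a)=U(\psi*a)$ for all $a\in\cE$, with absolute convergence. The first order conditions for $b=b_{n,\tau}$ are
\begin{equation}\label{foc}
\ip{X(b-\vp)}{X(h)}_n+\tau\ip bh_\cE=\ip{\ep}{X(h)}_n,\qquad h\in\cE_K .
\end{equation}

\subsection{Proof of Theorems \ref{t:one} and \ref{t:two}}

We prove the Euclidean rates first, then the rest of Theorem \ref{t:one}, and finally the negative results.

\subsubsection{Consistency Under the Euclidean Norm}\label{s:euclid}

In this part, $1<p<2$, $p\lambda\ge1$ and $\E|\ep_t|^p<\infty$. Put
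\[
\theta=\max\{n^{-1/2},n^{2/p-2}\},\qquad \rho=n^{1/p-\lambda-1/2}=n^{-2\alpha_2},\qquad H=\lfloor n/\ln n\rfloor .
\]
Then $n^{-\lambda}\le\rho\le n^{-1/2}\le\theta$. We use the inequality of Salem and Zygmund (1954) in the following form, obtained by symmetrization. For independent centered $\xi_t$ and $L\ge2$,
\begin{equation}\label{sz}
\E\sup_\omega\Big|\sum_{t=1}^L\xi_te^{\ii t\omega}\Big|^2\lesssim\ln L\sum_{t=1}^L\E\xi_t^2 .
\end{equation}
The first lemma controls the distant lags.

\begin{lemma}\label{l:far}
We have $\sum_{t\le n}(n+|t|)^{-2\lambda}\ep_t^2=O_p(n\rho^2)$ and
\[
G:=\sup\{\|U(u)\|_n:|u|_\cE\le1,\ P_Hu=0\}=O_p(\rho\ln^{\lambda+1}n).
\]
\end{lemma}

\begin{proof}
For $q\ge1$, let $\cT_q=(-qn,(2-q)n]$ and $M_q=\sup_\omega|\sum_{t\in\cT_q}\ep_te^{\ii t\omega}|$. We claim that
\begin{equation}\label{blocks}
\sum_q(qn)^{-2/p}\sum_{t\in\cT_q}\ep_t^2=O_p(1),\qquad \sum_q(qn)^{-2/p}M_q^2=O_p(\ln n).
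\end{equation}
In the $q$th term, replace $\ep_t$ by $\ep_t1\{|\ep_t|^p\le qn\}$. The probability that this changes any term is at most
\[
\sum_q2n\Pr(|\ep_0|^p>qn)\le2\E|\ep_0|^p1\{|\ep_0|^p>n\}\to0 .
\]
The truncated second moments $v_q$ satisfy
\[
\sum_qn(qn)^{-2/p}v_q\lesssim\E\big[\ep_0^2\max\{n,|\ep_0|^p\}^{1-2/p}\big]\le\E|\ep_0|^p .
\]
This proves the first claim. With (\ref{sz}), it proves the second for the centered truncated variables. Since $\E\ep_0=0$, the truncated mean is at most $(qn)^{1/p-1}\E|\ep_0|^p$ in absolute value. It adds $O(1/q)$ to $(qn)^{-1/p}M_q$, which is square summable. So (\ref{blocks}) holds.

Now $(qn)^{-2\lambda}\le n\rho^2(qn)^{-2/p}$, and $n+|t|\ge qn/2$ on $\cT_q$. This gives the first statement. For the second, let $u^{(q)}$ be the restriction of $u$ to $((q-1)n,qn]$. For $1\le t\le n$, $U_t(u^{(q)})$ only involves innovations in $\cT_q$. Hence $\sqrt n\|U(u^{(q)})\|_n\le M_q|u^{(q)}|_2$ by Parseval's identity. Every $j$ in the support of $u^{(q)}$ satisfies $j\gtrsim qn/\ln n$. By the Cauchy--Schwarz inequality, $G^2\lesssim n^{-1}(\ln n)^{2\lambda}\sum_q(qn)^{-2\lambda}M_q^2$, and (\ref{blocks}) completes the proof.
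\end{proof}

The next lemma is the main step. It shows that, after division by $\hg$, the sample behaves as if the variance were finite.

\begin{lemma}\label{l:self}
Let $m\ge1$ be nonrandom, with $\theta m^{\max\{1,\lambda\}}=O(n^{-c})$ for some $c>0$. With probability tending to one, $\hg\asymp\|\ep\|_n^2\gtrsim1$ and, for all $a\in\cE$,
\begin{equation}\label{quad}
\|X(a)\|_n^2+\hg m^{-2\lambda}|a|_\cE^2\asymp\hg|a|_{(m)}^2 .
\end{equation}
Moreover, uniformly in $a\in\cE$,
\begin{equation}\label{lin}
|\ip{\ep}{X(a)}_n|\le O_p(\hg)\big(\theta\sqrt m\,|a|_{(m)}+\rho|a-P_Ha|_\cE\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/4)$. Let $J=\lfloor\delta n\rfloor$, $\cT=\{1-J,\dots,n\}$ and $n'=n+J$. Let $\bar\ep$ be the average of $\ep_t$ over $\cT$. Put $\te_t=\ep_t-\bar\ep$ and $S^2=\sum_{t\in\cT}\te_t^2/n'$. The Marcinkiewicz--Zygmund law of large numbers gives $\bar\ep=O_p(n^{1/p-1})$. Also $S^2\ge\E\min\{\ep_0^2,1\}-o_p(1)$.

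\emph{Permutation moments.} Let $\cG$ be generated by the order statistics of $(\ep_t)_{t\in\cT}$ and by the innovations outside $\cT$. Write $\E_\cG$ for the conditional expectation. Given $\cG$, the $\te_t$ are a uniform permutation of numbers with sum zero and mean square $S^2$. Thus $\E_\cG\te_1\te_2=-S^2/(n'-1)$ and
\[
|\E_\cG\te_1^2\te_2\te_3|\le\E_\cG\te_1^2\te_2^2\le2S^4,\qquad
\E_\cG\te_1\te_2\te_3\te_4=-\frac{3}{n'-3}\E_\cG\te_1^2\te_2\te_3 .
\]
Let $c_t$ be $\cG$-measurable, let $j\neq0$, and let $D$ be any set with $D\subset\cT$ and $D-j\subset\cT$. Expanding the squares,
\begin{equation}\label{perm}
\E_\cG\Big(\sum_{t\in\cT}c_t\te_t\Big)^2\le2S^2\sum_{t\in\cT}c_t^2,\qquad
\E_\cG\Big(\sum_{t\in D}\te_t\te_{t-j}\Big)^2\lesssim nS^4 .
\end{equation}
In the second expansion, $O(n)$ terms have a repeated index, and each of the others is $O(S^4/n)$.

\emph{Lags up to $J$.} For $0\le j,l\le J$, define $\tilde C_{jl}$ as $C_{jl}$ with $\te$ in place of $\ep$, and let $g_j=n^{-1}\sum_{t=1}^n\te_{t-j}$. Then
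\begin{equation}\label{cdec}
C_{jl}=\tilde C_{jl}+\bar\ep(g_j+g_l)+\bar\ep^2 .
\end{equation}
By (\ref{perm}), $R_{jl}:=C_{jl}-\tilde C_{jj}1\{j=l\}$ satisfies
\begin{equation}\label{rbound}
\max_{j,l\le J}\E_\cG R_{jl}^2\lesssim S^4/n+\bar\ep^4=O_p(S^4\theta^2).
\end{equation}
The sum of $\te_t^2$ over the first $J$ and last $J$ points of $\cT$ has conditional mean $2JS^2$. By Markov's inequality, with probability at least $1-4\delta$,
\begin{equation}\label{diag}
S^2/2\le\tilde C_{jj}\le2S^2\quad\text{for all }0\le j\le J.
\end{equation}

Let $u=\psi*a$. By the Cauchy--Schwarz inequality, (\ref{weights}) and (\ref{rbound}),
\[
\Big|\|U(P_Ju)\|_n^2-\sum_{j\le J}\tilde C_{jj}u_j^2\Big|
\le|u|_{(m)}^2\Big(\sum_{j,l=1}^Jw_j^2w_l^2R_{jl}^2\Big)^{1/2}=O_p(S^2\theta m)|u|_{(m)}^2 .
\]
Also $\|U(u-P_Ju)\|_n\le Gm^\lambda|u|_{(m)}$ and $|u-P_Ju|_2\lesssim(m/J)^\lambda|u|_{(m)}$. The factors $\theta m$, $Gm^\lambda$ and $m/J$ all tend to zero in probability. So, on the event (\ref{diag}), by (\ref{conv}),
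\[
c_1|a|_2-o_p(1)|a|_{(m)}\le\|X(a)\|_n/S\le c_2|a|_2+o_p(1)|a|_{(m)}
\]
uniformly in $a$, where $c_1,c_2>0$ do not depend on $\delta$. Taking $a=e_1$ gives $\hg\asymp S^2$. Also $\|\ep\|_n^2=\tilde C_{00}+R_{00}\asymp S^2$. Since $\delta$ is arbitrary, the statements up to (\ref{quad}) follow. In the same way,
\begin{equation}\label{linnear}
|\ip{\ep}{U(P_Ju)}_n|\le|u|_{(m)}\Big(\sum_{j=1}^Jw_j^2R_{0j}^2\Big)^{1/2}=O_p(S^2\theta\sqrt m)|u|_{(m)} .
\end{equation}

\emph{Lags above $J$.} For $j>J$, let $F_j=n^{-1}\sum_{t=1}^n\te_t\ep_{t-j}$. Write $\ep_t=\te_t1\{t\in\cT\}+c_t$, where $c_t=\bar\ep$ on $\cT$ and $c_t=\ep_t$ elsewhere. By (\ref{perm}), $\E_\cG F_j^2\lesssim S^4/n+S^2n^{-2}\sum_{t=1}^nc_{t-j}^2$. With constants that now depend on $\delta$, we have $j\gtrsim n+|t-j|$ for $1\le t\le n$. Also $\sum_\cT c_t^2\le\sum_\cT\ep_t^2$. Lemma \ref{l:far} therefore gives
\[
\E_\cG\sum_{j>J}\lambda_j^{-2}F_j^2\lesssim S^4n^{-2\lambda}+\frac{S^2}n\sum_{t\le n}(n+|t|)^{-2\lambda}\ep_t^2=O_p(S^4\rho^2).
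\]
Hence, uniformly over $v\in\cE$ with $P_Jv=0$,
\begin{equation}\label{linfar}
|\ip{\ep}{U(v)}_n|\le\Big|\sum_{j>J}v_jF_j\Big|+|\bar\ep|\,G\,|v|_\cE=O_p(S^2\rho)|v|_\cE .
\end{equation}
Take $v=u-P_Ju$. As $2H\le J$ eventually, (\ref{weights}) and (\ref{conv}) give $|v|_\cE\lesssim\sqrt m|a|_{(m)}+|a-P_Ha|_\cE$. Add (\ref{linnear}) and (\ref{linfar}), and use $\rho\le\theta$. This proves (\ref{lin}) outside an event of probability $4\delta+o(1)$, and $\delta$ is arbitrary.
\end{proof}

We can now prove Point 1 of Theorem \ref{t:two}. Take $m=\theta^{-2/(2\lambda+1)}$, so that $\theta\sqrt m=m^{-\lambda}=n^{-\alpha_1}$. Lemma \ref{l:self} applies because $\lambda+1/2>\max\{1,\lambda\}$. Let $\beta=P_K\vp$ and $\eta=m^{-\lambda}+K^{-\lambda}$. Then $|\vp-\beta|_{(m)}\lesssim\eta$ and $Y-X(\beta)=\ep+X(\vp-\beta)$. So, uniformly in $h\in\cE$,
\begin{equation}\label{score}
|\ip{Y-X(\beta)}{X(h)}_n|\le O_p(\hg)\big(\eta|h|_{(m)}+\rho|h-P_Hh|_\cE\big).
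\end{equation}

For the constrained estimator, let $d=b_n-\beta$, so that $|d|_\cE\le2B$. The inequality $L_n(b_n)\le L_n(\beta)$ reads $\|X(d)\|_n^2\le2\ip{Y-X(\beta)}{X(d)}_n$. By (\ref{quad}) and (\ref{score}),
\[
|d|_{(m)}^2\le O_p(1)\big(\eta^2+\eta|d|_{(m)}+\rho1\{K>H\}\big).
\]
Thus $|d|_2=O_p(\eta+\rho^{1/2}1\{K>H\})$, as claimed.

For the penalized estimator, $\tau=\hg m^{-2\lambda}$. With $d=b_{n,\tau}-\beta$, (\ref{foc}) becomes
\begin{equation}\label{foc2}
\ip{X(d)}{X(h)}_n+\tau\ip dh_\cE=\ip{Y-X(\beta)}{X(h)}_n-\tau\ip\beta h_\cE ,
\end{equation}
and $\tau|\ip\beta h_\cE|\lesssim\hg\eta|h|_{(m)}$. Taking $h=d$ gives $|d|_{(m)}=O_p(\eta+\rho m^\lambda1\{K>H\})$. This settles the case $K\le H$. If $K>H$, it shows that $d'=d-P_Hd$ satisfies $|d'|_\cE=O_p(1+\rho m^{2\lambda})$. By Lemma \ref{l:far} and $H^{-\lambda}\lesssim\rho\ln^\lambda n$,
\[
|d'|_2+\|X(d')\|_n=O_p\big((\rho+\rho^2m^{2\lambda})\ln^{\lambda+1}n\big).
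\]
This is $O_p(m^{-\lambda})$, because $\rho m^\lambda$ and $\rho^2m^{3\lambda}$ are bounded by negative powers of $n$. Indeed, $\rho m^\lambda\le m^{-1/2}$ and $m^{3\lambda}\le n^{3\lambda/(2\lambda+1)}$. If $\lambda<1$, the last exponent is below $1$, while $\rho^2\le1/n$. If $\lambda\ge1$, it is at most $2\lambda-1$, while $\rho^2=n^{-(2\lambda+1-2/p)}$ and $p>1$.

Now take $h=P_Hd$ in (\ref{foc2}), and move $\ip{X(d')}{X(h)}_n$ to the right hand side. Since $\ip{d'}h_\cE=0$ and $\hg\gtrsim1$, (\ref{quad}) and (\ref{score}) give $|h|_{(m)}^2\le O_p(\eta)|h|_{(m)}$. Hence $|d|_2=O_p(\eta)$, and Point 1 of Theorem \ref{t:two} is proved.

For $p$ close enough to $2$, we have $p\lambda\ge1$ and $\alpha_2\ge\alpha_1=\alpha_0$. The first statement of Theorem \ref{t:one} follows.

\subsubsection{Exact Loss and Consistency Under the RKHS Norm}

In this part $\E\ep_t^2=1$. Let $\Gamma$ be the infinite autocovariance matrix, which is the Toeplitz operator with symbol $f$. We identify $\cE_K$ with $\mathbb R^K$ and write $Z=(Z_k)_{k\le K}$. For $\tau\in[0,1]$ and $m=m(\tau)$, we have $a^TA_\tau a\asymp|a|_{(m)}^2$ on $\cE_K$. Therefore
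\begin{equation}\label{ainv}
m^{-\lambda s}|\Lambda^sA_\tau^{-1}v|_2\le|A_\tau^{-1}v|_{(m)}\lesssim|Wv|_2\le|v|_2 .
\end{equation}

Let $T_\tau=A_\tau^{-1}P_K\Gamma$, so that $\vp_{K,\tau}=T_\tau\vp$. For $a\in\cE$,
\[
A_\tau(T_\tau a-P_ma)=P_K\Gamma(a-P_ma)-\tau\Lambda^2P_ma .
\]
By (\ref{ainv}),
\begin{equation}\label{bias}
|\Lambda^s(T_\tau a-a)|_2^2\lesssim\sum_{k>m}\lambda_k^{2s}a_k^2+\tau^2m^{2\lambda s}\sum_{k\le m}\lambda_k^4a_k^2 .
\end{equation}
This proves Point 3 of Theorem \ref{t:one}, where the lower bound holds because $\vp_{K,0}\in\cE_K$. Since $\tau\le m^{-2\lambda}$, (\ref{bias}) also gives
\begin{equation}\label{bias2}
|\Lambda^sT_\tau a|_2\lesssim|\Lambda^sa|_2,\qquad
m^{2\lambda(1-s)}|\Lambda^s(\vp_{K,\tau}-\vp)|_2^2\lesssim\sum_k\min\{1,k/m\}^{2\lambda}\lambda_k^2\vp_k^2 .
\end{equation}
The last sum tends to zero as $m\to\infty$. The remaining points need three lemmas. The first is a local approximation in the spirit of Kac et al.\ (1953).

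\begin{lemma}\label{l:trace}
Let $v_k=(A_\tau^{-1}\Gamma_KA_\tau^{-1})_{kk}$. Then $v_k\asymp(1+\tau\lambda_k^2)^{-2}$, and hence $V_s(\tau)\asymp m^{2\lambda s+1}/n$. Suppose that $k\to\infty$, $K-k\to\infty$, and $\tau\lambda_{k+j}^2\to y\in[0,\infty)$ for each fixed $j\in\mathbb Z$. Then $v_k\to(2\pi)^{-1}\int_{-\pi}^\pi f/(f+y)^2$.
\end{lemma}

\begin{proof}
We have $v_k\asymp|A_\tau^{-1}e_k|_2^2$. The upper bound follows from
\[
(1+\tau\lambda_k^2)A_\tau^{-1}e_k=e_k+A_\tau^{-1}(e_k-\Gamma_Ke_k).
\]
The lower bound follows from $1\le|A_\tau e_k|_2|A_\tau^{-1}e_k|_2$.

For the limit, let $g\in\ell_2(\mathbb Z)$ be the Fourier coefficients of $1/(f+y)$. Let $g^L$ be their restriction to $[-L,L]$, and let $g^{L,k}$ be $g^L$ shifted by $k$. For fixed $L$, $g^{L,k}$ is eventually supported in $[1,K]$, and $\limsup|A_\tau g^{L,k}-e_k|_2\lesssim|g^L-g|_2$. The same bound then holds for $|g^{L,k}-A_\tau^{-1}e_k|_2$. The number $(g^{L,k})^T\Gamma_Kg^{L,k}$ does not depend on $k$, and tends to the stated integral as $L\to\infty$.
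\end{proof}

\begin{lemma}\label{l:gram}
For nonrandom $m,m'\ge1$, uniformly in $a,a'\in\cE$,
\[
|\ip{X(a)}{X(a')}_n-C_{00}\,a^T\Gamma a'|\le O_p\big(\sqrt{mm'/n}\big)|a|_{(m)}|a'|_{(m')} .
\]
\end{lemma}

\begin{proof}
With $u=\psi*a$ and $u'=\psi*a'$, the difference equals
\[
\sum_{j\ne l}u_ju'_lC_{jl}+\sum_ju_ju_j'(C_{jj}-C_{00}).
\]
For $j\neq l$, $C_{jl}$ is an average of martingale differences, and $\E C_{jl}^2=1/n$. Let $w_l'$ be the weights for $m'$. The first sum is at most $|u|_{(m)}|u'|_{(m')}(\sum_{j\ne l}w_j^2w_l'^2C_{jl}^2)^{1/2}$, and the last factor is $O_p(\sqrt{mm'/n})$. Next, $n(C_{jj}-C_{00})=\sum_{t=0}^{j-1}(\ep_{-t}^2-\ep_{n-t}^2)$. By stationarity and the strong law, $\sup_jn|C_{jj}-C_{00}|/j=O_p(1)$. So the second sum is at most $O_p(1/n)\sum_jj|u_ju_j'|$. Conclude by (\ref{weights}) and (\ref{conv}).
\end{proof}

\begin{lemma}\label{l:noise}
If $\tau$ is nonrandom, $m=m(\tau)\to\infty$ and $m=o(n)$, then $|\Lambda^sA_\tau^{-1}Z|_2^2/V_s(\tau)\to1$ in probability.
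\end{lemma}

\begin{proof}
Since $\E ZZ^T=\Gamma_K/n$, the ratio has mean one. Suppose first that the innovations are bounded. The joint cumulant of four products $\ep_{t_i}\ep_{t_i-j_i}$ vanishes if they split into two groups with no common index. For given $j_1,\dots,j_4$, this leaves $O(n)$ choices of $t_1,\dots,t_4$. As $Z_k=\sum_j\psi_jC_{0,k+j}$, all fourth cumulants of $Z$ are $O(n^{-3})$, uniformly. So, for a symmetric matrix $Q$ supported on the first $M$ coordinates, with operator norm $\|Q\|$,
\begin{equation}\label{var}
\mathrm{Var}(Z^TQZ)\lesssim\frac{1}{n^2}\sum_{k,l}Q_{kl}^2+\frac{1}{n^3}\Big(\sum_{k,l}|Q_{kl}|\Big)^2\le\|Q\|^2\Big(\frac M{n^2}+\frac{M^3}{n^3}\Big).
\end{equation}

In general, fix $L\ge1$ and let $\ep_t'$ be $\ep_t1\{|\ep_t|\le L\}$ minus its mean. Build $Z'$ from $\ep'$ as $Z$ is built from $\ep$, and set its entries above $Lm$ to zero. By orthogonality of martingale differences, $n\E(Z_k-Z_k')^2\lesssim\E(\ep_0-\ep_0')^2$ for $k\le Lm$. Also $\sum_{k>Lm}w_k^2\lesssim L^{1-2\lambda}m$. By (\ref{ainv}),
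\[
\E|\Lambda^sA_\tau^{-1}(Z-Z')|_2^2\lesssim\big(\E(\ep_0-\ep_0')^2+L^{1-2\lambda}\big)V_s(\tau).
\]
For fixed $L$, apply (\ref{var}) to $Z'$, with $M\le Lm$ and $\|Q\|\lesssim m^{2\lambda s}$. It shows that $|\Lambda^sA_\tau^{-1}Z'|_2^2$ has variance $o(V_s(\tau)^2)$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\emph{Point 4.} Let $\hat A_\tau$ be $A_\tau$ with $\Gamma_K$ replaced by the matrix $\hat\Gamma$ with entries $\ip{X(e_k)}{X(e_l)}_n$. Since $m=o(n^{1/2})$ and $C_{00}\to1$, Lemma \ref{l:gram} gives $\|W(\hat A_\tau-A_\tau)W\|=o_p(1)$. So $\hat A_\tau$ is invertible with probability tending to one and, uniformly in $v$,
\begin{equation}\label{ahat}
|(\hat A_\tau^{-1}-A_\tau^{-1})v|_{(m)}\le o_p(1)|Wv|_2 .
\end{equation}
Put $\tau'=\tau/C_{00}$, $r=\vp-\vp_{K,\tau}$ and $r'=\vp-\vp_{K,\tau'}$. The population first order condition is $P_K\Gamma r'=\tau'\Lambda^2\vp_{K,\tau'}$. With (\ref{foc}), it gives
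\[
\hat A_\tau(b_{n,\tau}-\vp_{K,\tau'})=Z+R,\qquad R_k=\ip{X(e_k)}{X(r')}_n-C_{00}\,e_k^T\Gamma r' .
\]
By (\ref{bias2}), $|r'|_\cE=o_p(1)$. Lemma \ref{l:gram} with $m'=1$ then gives $|WR|_2=o_p(\sqrt{m/n})$. Also $|WZ|_2=O_p(\sqrt{m/n})$. By (\ref{ainv}) and (\ref{ahat}),
\begin{equation}\label{expand}
|b_{n,\tau}-\vp_{K,\tau'}-A_\tau^{-1}Z|_{(m)}=o_p(\sqrt{m/n}).
\end{equation}
Next, $\vp_{K,\tau'}-\vp_{K,\tau}=(1-1/C_{00})T_{\tau'}r$. Using (\ref{bias2}) again,
\[
|\Lambda^s(b_{n,\tau}-\vp+r-A_\tau^{-1}Z)|_2=o_p\big(|\Lambda^sr|_2+V_s(\tau)^{1/2}\big).
\]
The cross term $r^T\Lambda^{2s}A_\tau^{-1}Z$ has mean zero. By (\ref{ainv}), its variance is $\lesssim|\Lambda^sr|_2^2m^{2\lambda s}/n\asymp|\Lambda^sr|_2^2V_s(\tau)/m$, so it is negligible. Lemma \ref{l:noise} now gives the limit in Point 4. The last statement follows from (\ref{expand}), (\ref{ainv}) and $\vp_{K,0}-\vp_{K,\tau'}=\tau'A_{\tau'}^{-1}\Lambda^2\vp_{K,0}$.

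We record two consequences. If $|d|_\cE=O_p(1)$ and $|d|_2=o_p(1)$, then $\ip\vp d_\cE=o_p(1)$, as is seen by approximating $\vp$ by a finitely supported vector. Hence, by Point 4, for nonrandom $\tau\to0$ with $m(\tau)=O(m_n)$,
\begin{equation}\label{norm}
|b_{n,\tau}-\vp|_\cE^2=V_1(\tau)+o_p(1),\qquad |b_{n,\tau}|_\cE^2=|\vp|_\cE^2+V_1(\tau)+o_p(1),
\end{equation}
where $V_1(\tau)\asymp(m(\tau)/m_n)^{2\lambda+1}$.

We also need a monotonicity property. In an orthonormal eigenbasis of $\Lambda^{-1}\hat\Gamma\Lambda^{-1}$, each nonzero coordinate of $\Lambda b_{n,\tau}$ has the form $y/(\mu+\tau)$ with $\mu>0$. So $|b_{n,\tau}|_\cE$ is nonincreasing in $\tau$, and
\begin{equation}\label{mono}
|b_{n,\tau}-b_{n,\tau^+}|_\cE\le|b_{n,\tau^-}-b_{n,\tau^+}|_\cE\quad\text{for }\tau^-\le\tau\le\tau^+ .
\end{equation}

\emph{Point 2.} Suppose that the two conditions hold. Choose a nonrandom $M\to\infty$ with $M=o(m_n)$ and $\Pr(m(\tau)\le M)\to1$. Let $\tau^-=M^{-2\lambda}1\{K>M\}$. Choose a nonrandom $\tau^+\ge\tau^-$ with $\tau^+\to0$ and $\Pr(\tau\le\tau^+)\to1$. Then $\Pr(\tau^-\le\tau\le\tau^+)\to1$ and $m(\tau^\pm)\le M$. Consistency follows from (\ref{norm}) and (\ref{mono}).

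Conversely, suppose that $b=b_{n,\tau}$ is consistent in $\cE$, and fix $k$ with $\vp_k\ne0$. By (\ref{foc}) and Lemma \ref{l:gram} with $m=m'=1$,
\[
\tau\lambda_k^2b_k=Z_k-\ip{X(b-\vp)}{X(e_k)}_n=o_p(1).
\]
So $\tau\to0$. If the second condition fails, then $\Pr(m(\tau)\ge\delta m_n)\ge\delta$ along a subsequence, for some $\delta>0$. Along it, $K\ge\delta m_n$, and $\tau\le\tau^0:=(\delta m_n)^{-2\lambda}$ with probability at least $\delta$. On that event, $|b|_\cE^2\ge|b_{n,\tau^0}|_\cE^2=|\vp|_\cE^2+V_1(\tau^0)+o_p(1)$. As $V_1(\tau^0)\asymp1$, this contradicts consistency.

\emph{The limits in Point 1.} Let $\tau_c=cm_n^{-2\lambda}$, where $c>0$, or $c\ge0$ if $\kappa<\infty$. Then $m(\tau_c)\asymp m_n$. Apply Lemma \ref{l:trace} with $k=\lceil xm_n\rceil$ and $y=cx^{2\lambda}$, for $0<x<\kappa$. By dominated convergence,
\[
m_n^{2\lambda(1-s)}V_s(\tau_c)=\frac1{m_n}\sum_{k\le K}(\lambda_k/m_n^\lambda)^{2s}v_k\to I_s(c).
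\]
The function $I_1$ is continuous and decreases strictly from $I_1(0)\in(0,\infty]$ to zero. By (\ref{norm}), with probability tending to one, $|b_{n,\tau_c}|_\cE<B$ if $c>c_*$, and $|b_{n,\tau_c}|_\cE>B$ if $0<c<c_*$. By monotonicity, $m_n^{2\lambda}\tau_{B,n}\to c_*$.

Now let $\tau=\tau_{c_*}$, noting that $c_*>0$ if $\kappa=\infty$. We have $\hat A_\tau(b_n-b_{n,\tau})=(\tau-\tau_{B,n})\Lambda^2b_n$ and $|W\Lambda^2b_n|_2\le m^\lambda B$. By (\ref{ainv}) and (\ref{ahat}), $|b_n-b_{n,\tau}|_{(m)}=o_p(m_n^{-\lambda})$. So $b_n$ may be replaced by $b_{n,\tau}$. Point 4 gives the stated limit, because the approximation error is negligible by (\ref{bias2}).

\emph{Point 5.} As $b_n$ is bounded in $\cE$ and consistent in $\ell_2$,
\[
|b_n-\vp|_\cE^2=|b_n|_\cE^2-|\vp|_\cE^2+o_p(1),\qquad |b_n|_\cE=\min\{B,|b_{n,0}|_\cE\}.
\]
By passing to subsequences, we may assume that $K=O(m_n)$ or $K/m_n\to\infty$. In the first case use (\ref{norm}) with $\tau=0$. Lemma \ref{l:trace} with $y=0$ evaluates $V_1(0)$, since $(2\pi)^{-1}\int1/f=1+|\vp|_2^2$. In the second case, (\ref{norm}) with a small $c>0$ gives $|b_{n,0}|_\cE\ge|b_{n,\tau_c}|_\cE>B$ with probability tending to one, and $n^{-1}\sum_{k\le K}\lambda_k^2\to\infty$. This completes the proof of Theorem \ref{t:one}.

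\subsubsection{Sharpness of the Moment Conditions}

We prove Points 2 and 3 of Theorem \ref{t:two} by one construction. We use $\theta$, $\rho$, $H$ and $m=n^{\alpha_1/\lambda}$ from Section \ref{s:euclid}. Let $\alpha_*$ be $\alpha_1$ for Point 2 and $\alpha_2$ for Point 3. It suffices to treat $\alpha$ close to $\alpha_*$. So we may assume that Lemma \ref{l:self} applies with $M=\lceil n^{\alpha/\lambda}\rceil$ in place of $m$, and that $\alpha<\alpha_1$ in Point 3. Take $K=M$ in Point 2. In both cases $K^{-\lambda}\le n^{-\alpha}$.

Fix $\bar\alpha\in(\alpha_*,\alpha)$. For $r\ge2$, put
\[
n_r=2^{r!},\qquad k_r=\lceil n_r^{\bar\alpha/\lambda}\rceil,\qquad x_r=2^{-r}n_r^{1/p},\qquad \vp=\delta\sum_{r}2^{-r}e_{k_r}/\lambda_{k_r}.
\]
Choose $\delta>0$ so that $|\vp|_\cE<B$ and $|\vp|_1\le1/5$. Then $\psi_0=1$, $\psi_j\ge0$ and $\sum_{j\ge1}\psi_j\le1/4$.

Let $\zeta_t$ be i.i.d., equal to $x_r$ with probability $1/n_r$ for each $r\geq 2$, and zero otherwise. Then $\E\zeta_t^p<\infty$. We work along $n=n_r$, where $2^r$, $x_{r-1}$ and $k_{r-1}$ are all $n^{o(1)}$. Call $t$ a spike if $\zeta_t\ge x_r$. This has probability $(1+o(1))/n$, and $\E\zeta_t1\{\zeta_t\ge x_r\}=(1+o(1))x_r/n$.

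The first step holds for any admissible innovations. Suppose, for a contradiction, that $b=b_{n,\tau}$ satisfies $|b-\vp|_2=O_p(n^{-\alpha})$, with $\tau=\tau_{B,n}$ in Point 3. Then $|b-\vp|_\cE=O_p(1)$, because $K=M$ in Point 2 and by the constraint in Point 3. So $|b-\vp|_{(M)}=O_p(n^{-\alpha})$, and (\ref{quad}) gives
\begin{equation}\label{pred}
\|X(b-\vp)\|_n=O_p(\hg^{1/2}n^{-\alpha}).
\end{equation}
Let $k=k_r$. Since $\vp_k=n^{-\bar\alpha+o(1)}$, we have $b_k\ge\vp_k/2$ with probability tending to one. Use (\ref{foc}) with $h=e_k$, and Lemma \ref{l:self} with $k$ in place of $m$. This gives
\[
\tau\le O_p(\hg)\,2^r\big(\theta k^{1/2-\lambda}+n^{-\alpha-\bar\alpha}\big).
\]
In Point 2, $\theta k^{1/2-\lambda}=n^{-2\alpha_1}(m/k)^{\lambda-1/2}$. In Point 3, $k\le m$, so $\theta k^{1/2-\lambda}\le n^{-\alpha_1-\bar\alpha}$. In both cases, for some $c>0$,
\begin{equation}\label{tausmall}
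\tau=O_p(\hg n^{-2\alpha_*-c}).
\end{equation}

\emph{Point 2.} Let $D$ be the set of integers in $(m,2m]$. For large $r$, $D\subset[1,K]$ and $\vp$ vanishes on $D$. Use (\ref{foc}) for Euclidean unit vectors $h$ supported on $D$. By (\ref{quad}), (\ref{pred}) and (\ref{tausmall}),
\begin{equation}\label{zsmall}
\Big(\sum_{j\in D}Z_j^2\Big)^{1/2}\lesssim O_p(\hg n^{-\alpha})+\tau m^{2\lambda}|b-\vp|_2=O_p(\hg n^{-\alpha}).
\end{equation}
If $p\ge4/3$, let the $\ep_t$ be fair signs. Then $\hg=O_p(1)$. By (\ref{var}), $\sum_DZ_j^2$ concentrates around its mean, which has order $m/n=n^{-2\alpha_1}$. This contradicts (\ref{zsmall}).

If $p<4/3$, let $\ep_t=\zeta_t-\E\zeta_t$. Condition on there being no spike in $[-n,n]$, an event whose probability tends to $e^{-2}$. The innovations in $[-n,n]$ are then i.i.d.\ and bounded by $n^{o(1)}$, so $\hg\le n^{o(1)}$ with probability tending to one. Their mean is $\mu=-(1+o(1))x_r/n$, so $\mu^2=\theta n^{o(1)}$. For $1\le j\le n$, $C_{0j}$ has conditional mean $\mu^2$ and variance at most $n^{-1+o(1)}$.

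Let $u=\psi*\sum_{j\in D}e_j$. Then $u\ge0$, $u_j\ge1$ on $D$ and $|u|_1\lesssim m$. By (\ref{conv}), $|u-P_nu|_\cE\lesssim m$. Apply (\ref{linfar}) to $u-P_nu$, noting that $S^2\le n^{o(1)}$ and $\rho\le n^{-1/2}$. We obtain
\[
\sum_{j\in D}Z_j=\sum_{j\le n}u_jC_{0j}+\ip\ep{U(u-P_nu)}_n\ge|D|\mu^2-O_p(mn^{-1/2+o(1)}).
\]
Since $p<4/3$, the first term dominates. So the left side of (\ref{zsmall}) is at least $\theta\sqrt m\,n^{o(1)}=n^{-\alpha_1+o(1)}$, a contradiction.

\emph{Point 3.} Let $\ep_t$ be $\zeta_t$ times an independent fair sign. Consider the event that $[-3n,n]$ contains exactly one spike, of size $x_r$, at a time $-t_0\in[-n,0]$. Its probability tends to $e^{-4}$. The following statements hold on this event, up to sets of vanishing probability. As before, $\hg\le n^{o(1)}$. By (\ref{pred}), the residuals $\hat\ep=Y-X(b_n)$ satisfy $\|\hat\ep\|_n\ge\|\ep\|_n/2\gtrsim1$.

For $-2n\le t\le n$, write $Y_t=\ep_{-t_0}1\{t=-t_0\}+y_t$. We claim that
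\[
\sup_\omega\Big|\sum_{t=-2n}^ny_te^{\ii t\omega}\Big|\le x_r/2 .
\]
There are three contributions. The later effects of the spike at $-t_0$ have $\ell_1$ norm at most $x_r/4$. The spikes before $-3n$ have expected $\ell_1$ norm $\lesssim x_r\sum_{j>n}\psi_j=o(x_r)$. The variables $\ep_t1\{\zeta_t<x_r\}$ are unconditionally i.i.d.\ and centered. By (\ref{sz}), they contribute $O_p(|\psi|_1x_{r-1}\sqrt{n\ln n})$, which is $o_p(x_r)$ because $p<2$. This proves the claim.

Define $h\in\cE_{2n}$ by $h_{t_0+t}=\hat\ep_t$ for $1\le t\le n$, and zero elsewhere. By the claim and Parseval's identity,
\[
|\ip{\hat\ep}{X(h)}_n|=\frac1n\Big|\sum_{t,t'=1}^n\hat\ep_t\hat\ep_{t'}Y_{t-t'-t_0}\Big|\ge\frac{x_r}2\|\hat\ep\|_n^2 .
\]
By (\ref{foc}), the left side is at most $\tau B|h|_\cE\lesssim\tau n^{\lambda+1/2}\|\hat\ep\|_n$. Hence $\tau\gtrsim x_rn^{-\lambda-1/2}=n^{-2\alpha_2+o(1)}$, which contradicts (\ref{tausmall}).

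\emph{Point 4.} Fix $n$, and choose $c$ with $\Pr(|\ep_0|\le c)>0$. For an integer $L\geq 1$ and $j=2n,4n,\dots$, consider the events
\[
\{|\ep_{-j}|>Lj^\lambda,\ |\ep_{t-j}|\le c\text{ for }0<|t|<n\}.
\]
They are independent, and their probabilities have an infinite sum because $\E|\ep_0|^{1/\lambda}=\infty$. Almost surely, infinitely many occur for each $L$. On such an event, the matrix $(\ep_{t-t'-j})_{t,t'\le n}$ has smallest singular value at least $Lj^\lambda-nc$. Taking $j$ large, every $y\in\mathbb R^n$ equals $U(u)$ for some $u$ supported on $(j,j+n]$ with $|u|_\cE\lesssim|y|_2/L$.

Put $a=u-\vp*u$. Then $|a|_\cE\lesssim|y|_2/L$ by (\ref{young}). Also $X(P_Ka)\to X(a)=y$ as $K\to\infty$, because $u$ has finite support and (\ref{model}) converges absolutely. So, for each $\delta>0$, the convex set $\bigcup_KX(\cE_K(\delta))$ is dense in $\mathbb R^n$, and therefore equals $\mathbb R^n$. For large $K$, the data are thus fitted exactly by a vector of norm at most $\delta$. It follows that $\sup_\tau|b_{n,\tau}|_\cE=|b_{n,0}|_\cE\to0$ almost surely as $K\to\infty$ with $n$ fixed. Choose $K_n\ge n$ such that $\Pr(|b_{n,0}|_\cE>1/n)\le1/n$. This completes the proof of Theorem \ref{t:two}.

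\subsection{Proof of Corollary \ref{c:one}}

We have $\alpha_1=\alpha_0$ exactly when $p\ge4/3$. We have $\alpha_2\ge\alpha_0$ exactly when $p\ge(4\lambda+2)/(4\lambda^2+1)$, and this number lies in $(1/\lambda,2)$. So Points 1--3 of Theorem \ref{t:two} prove the first part when $p\ge1/\lambda$. When $p<1/\lambda$, apply Point 4 with $\vp\neq0$ and a law for which $\E|\ep_0|^p<\infty=\E|\ep_0|^{1/\lambda}$.

In the second part, $m(\tau)=K=o(n^{1/2})$ for large $n$. Point 3 of Theorem \ref{t:one} bounds the squared approximation error by a multiple of $K^{2\lambda+1-2\nu}+\tau^2K^{4\lambda}\lesssim K^{2\lambda+1-2\nu}$. The term $V_1(\tau)\asymp K^{2\lambda+1}/n$ has the same order, and Point 4 gives the result.

\subsection{Proof of Proposition \ref{p:int}}

Fitting an intercept replaces $\ip\cdot\cdot_n$ by the sample covariance. This does not increase $\|\cdot\|_n$, so Lemma \ref{l:far} still holds. In Lemma \ref{l:self}, (\ref{cdec}) becomes $C_{jl}=\tilde C_{jl}-g_jg_l$. Since $g_l^2\le2S^2$ and $\E_\cG g_j^2\le2S^2/n$, (\ref{rbound}) holds without the term $\bar\ep^4$. In (\ref{linfar}), $|\bar\ep|$ is replaced by $|g_0|=O_p(Sn^{-1/2})$. The rest of Section \ref{s:euclid} then applies with $\theta=n^{-1/2}$, that is, with $m=m_n$.

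\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Baxter, G. (1962) An asymptotic result for the finite predictor. \emph{Math. Scand.} 10, 137--144.
\item Cavaliere, G., I. Georgiev and A.M.R. Taylor (2016) Sieve-based inference for infinite-variance linear processes. \emph{Ann. Statist.} 44, 1467--1494.
\item Fischer, S. and I. Steinwart (2020) Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21.
\item Han, Q. and J.A. Wellner (2019) Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.
\item Hannan, E.J. and M. Kanter (1977) Autoregressive processes with infinite variance. \emph{J. Appl. Probab.} 14, 411--415.
\item Jirak, M. and G. K\"ostenberger (2024) Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.
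\item Kac, M., W.L. Murdock and G. Szeg\H{o} (1953) On the eigenvalues of certain Hermitian forms. \emph{J. Rational Mech. Anal.} 2, 767--800.
\item Liu, Z., D. Wang and B. Mu (2026) Asymptotic properties of least-squares estimators for ARX($\infty$) models under relaxed noise moment conditions. arXiv:2612.44537.
\item Salem, R. and A. Zygmund (1954) Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91, 245--301.
\item Sancetta, A. (2017) Consistency results for stationary autoregressive processes with constrained coefficients. arXiv:1706.02492. Published in \emph{IEEE Trans. Inform. Theory} 65 (2019), 538--550. Our comparisons refer to the arXiv version.
\item Shang, Z. (2026) On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.
\item Shibata, R. (1980) Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. \emph{Ann. Statist.} 8, 147--164.
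\item Tsybakov, A.B. (2009) \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wald, A. and J. Wolfowitz (1943) An exact test for randomness in the non-parametric case based on serial correlation. \emph{Ann. Math. Statist.} 14, 378--388.
\item Wei, Y., B. Fang and M.J. Wainwright (2020) From Gauss to Kolmogorov: localized measures of complexity for ellipses. \emph{Electron. J. Stat.} 14, 2988--3031.
\end{list}}

\end{document}
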